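\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\def\real{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence and Complexity Analysis of the Levenberg-Marquardt Algorithm of Bergou, Diouane and Kungurtsev}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergou, Diouane and Kungurtsev showed that a single Levenberg-Marquardt algorithm converges globally, admits a worst-case complexity bound, and converges locally at a quadratic rate for zero residuals and at a linear rate for small ones. We give a short, self-contained proof of all these properties, for the same algorithm and with no added assumptions. The global part rests on one invariant of the parameter update, and the local part on one identity for the gradient. The proof also yields an $\mathcal O(\epsilon^{-2})$ bound with no logarithmic factor, and a sharp residual threshold for linear convergence.
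\end{abstract}

\section{Introduction}\label{sec:intro}

We study nonlinear least squares problems whose residual need not vanish at a solution, as is common in inverse problems. The Levenberg-Marquardt (LM) method \cite{Lev,Mar} solves them by adding a regularization term to the Gauss-Newton model. The weight of this term must be large enough to force descent, yet small enough near a solution to allow fast convergence.

Bergou, Diouane and Kungurtsev \cite{BDK} proposed an update that meets both demands. Their result has three parts: a complexity bound, global convergence and local rates \cite[Theorems 3.1, 3.2 and 4.1]{BDK}. We reprove the three parts under the same theorem numbers. The local theorem takes most of the work in \cite{BDK}, and we regard it as the main one.

For zero residuals, quadratic convergence under an error bound is due to Yamashita and Fukushima \cite{YF}, and to Fan and Yuan \cite{FY} for the iterates themselves; see the survey \cite{FIS}. Marumo, Okuno and Takeda \cite{MOT} obtained both this rate and an $\mathcal O(\epsilon^{-2})$ bound with a different update. For nonzero residuals, the classical theory \cite{DS} assumes a Jacobian of full rank. Behling, Gon\c{c}alves and Santos \cite{BGS} (see also \cite{FBGB}) assume instead an error bound on the gradient, and distinguish cases according to the behavior of the rank. The update of \cite{BDK} was analyzed again, on manifolds, by Adachi, Okuno and Takeda \cite{AOT}. Table~\ref{tab} compares the closest results.

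\begin{table}[ht]
\centering\small
\caption{Guarantees for related LM methods. The stopping tests differ. The complexity entry for \cite{BDK} becomes $\tilde{\mathcal O}(\epsilon^{-4})$ for zero residuals, since its constant then depends on $\epsilon$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \cite{BDK} & \cite{AOT} & \cite{MOT} & This paper\\ \hline
Weight & $\mu\|F\|^2$ & $\mu\|F\|^2$ & $\mu\|F\|$ & $\mu\|F\|^2$\\ \hline
Complexity & $\tilde{\mathcal O}(\epsilon^{-2})$ & $\tilde{\mathcal O}(\epsilon^{-3})$ & $\mathcal O(\epsilon^{-2})$ & $\mathcal O(\epsilon^{-2})$\\ \hline
Zero residual & Quadratic & Quadratic & Quadratic & Quadratic\\ \hline
Small residual & Linear & Linear & -- & Linear\\ \hline
\end{tabular}
\end{table}

Two observations shorten the analysis. First, the weight $\mu\|F\|^2$ has a bound that does not involve the tolerance $\epsilon$. Both global theorems then follow from one telescoping sum. Second, for a small residual, the error bound of \cite{BDK} implies an error bound on the gradient. The identity that proves this also bounds the step, decides its acceptance and gives the rate. We therefore need no expansion of the squared residual at the new iterate, no separate acceptance proofs for the two kinds of residual, no special variant of the update and no discussion of rank. We also prove the boundedness of $\mu$, which \cite{BDK} asserts without proof, and the convergence of the whole sequence, for which it refers to \cite{YF}.

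The individual devices are known. Viewing the model as a majorant comes from \cite{MOT}, and our count of rejected steps adapts that of \cite{CGT}. The linearization of the gradient and its use to obtain a rate are in \cite{BGS}. The path-length argument is that of \L ojasiewicz, in the discrete form of \cite{AMA}; see also \cite{RB}. Our contribution is to make them apply to the algorithm and hypotheses of \cite{BDK}. No cited result is used in the proofs.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:wcc} treats complexity and global convergence, Section~\ref{sec:local} treats local convergence, and Section~\ref{sec:conc} concludes.

\section{The Levenberg-Marquardt Algorithm}\label{sec:alg}

Let $F:\real^n\to\real^m$ be continuously differentiable with Jacobian $J$. The problem is to minimize $f(x):=\frac12\|F(x)\|^2$. Norms are Euclidean or spectral. At an iterate $x_j$, write $F_j:=F(x_j)$, $J_j:=J(x_j)$, $g_j:=\nabla f(x_j)=J_j^\top F_j$, and
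\[
\gamma_j:=\mu_j\|F_j\|^2,\qquad m_j(s):=\tfrac12\|F_j+J_js\|^2+\tfrac12\gamma_j\|s\|^2 .
\]

\medskip
\noindent\textbf{Algorithm 1} (\cite{BDK}). The data are $x_0$, $\eta\in\,]0,1[$, $\lambda>1$ and $\bar\mu_0=\mu_0\ge\mu_{\min}>0$. Iteration $j=0,1,\dots$ is as follows.
\begin{enumerate}
\item Compute an exact or approximate minimizer $s_j$ of $m_j$. Put
\[
p_j:=m_j(0)-m_j(s_j),\qquad \rho_j:=\frac{f(x_j)-f(x_j+s_j)}{p_j}.
\]
\item If $\rho_j\ge\eta$, the iteration is \emph{successful}: put $x_{j+1}=x_j+s_j$ and $\bar\mu_{j+1}=\mu_j$, and pick any $\mu_{j+1}\in[\max\{\mu_{\min},\bar\mu_j/\lambda\},\bar\mu_j]$.
\item Otherwise put $x_{j+1}=x_j$, $\bar\mu_{j+1}=\bar\mu_j$ and $\mu_{j+1}=\lambda\mu_j$.
\end{enumerate}

The algorithm stops at a stationary point, so we suppose that $g_j\neq0$ for all $j$. Approximate steps must satisfy the Cauchy condition of \cite{BDK}.

\begin{assumption}\label{as:cauchy}
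For some $\theta>0$ and all $j$, one has $p_j\ge\dfrac{\theta}{2}\,\dfrac{\|g_j\|^2}{\|J_j\|^2+\gamma_j}$.
\end{assumption}

The exact step is $s_j=-B_j^{-1}g_j$, where $B_j:=J_j^\top J_j+\gamma_jI$. It gives $2p_j=g_j^\top B_j^{-1}g_j$, so it satisfies the assumption with $\theta=1$.

Since $p_j>0$, the sequence $\{\|F_j\|\}$ is nonincreasing. We denote the set of successful iterations by $\mathcal S$ and put $w_j:=\max\{\mu_j,\bar\mu_j\}$. Besides $\mu_j\ge\mu_{\min}$, the update has two immediate properties.\footnote{In \cite{AOT}, $\bar\mu$ is overwritten by $\mu_j$ before $\mu_{j+1}$ is picked. Our proofs cover that order too, with $\mu_j$ in place of both $w_j$ and $\mu_j\bar\mu_j$.}
\begin{itemize}
\item[(P1)] If $w_{j+1}>w_j$, then $j\notin\mathcal S$ and $w_{j+1}=\lambda\mu_j$.
\item[(P2)] The product $\mu_j\bar\mu_j$ is multiplied by $\lambda$ if $j\notin\mathcal S$, and by at least $1/\lambda$ if $j\in\mathcal S$.
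\end{itemize}

\section{Worst-Case Iteration Complexity and Global Convergence}\label{sec:wcc}

\begin{assumption}\label{as:glob}
On $\mathcal L:=\{x:f(x)\le f(x_0)\}$, the gradient $\nabla f$ is $\nu$-Lipschitz and $\|J\|\le\kappa_J$.
\end{assumption}

The first lemma bounds the regularization weight once and for all.

\begin{lemma}\label{lem:inv}
Under Assumptions \ref{as:cauchy} and \ref{as:glob}, every iteration with $\gamma_j\ge\nu$ is successful. Moreover, for all $j$,
\[
\gamma_j\le w_j\|F_j\|^2\le\Gamma:=\max\{\gamma_0,\lambda\nu\}.
\]
\end{lemma}

\begin{proof}
Suppose $\gamma_j\ge\nu$. Let $t\in[0,1]$ be maximal such that the segment $[x_j,x_j+ts_j]$ lies in $\mathcal L$. Then $t>0$, because $g_j^\top s_j\le-p_j<0$. The Lipschitz bound on this segment and the convexity of $m_j$ give
\[
f(x_j+ts_j)\le f(x_j)+t\,g_j^\top s_j+\tfrac{\nu}{2}\|ts_j\|^2\le m_j(ts_j)\le f(x_j)-tp_j .
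\]
The right side is less than $f(x_0)$, so maximality forces $t=1$. Hence $\rho_j\ge1$.

The quantity $w_j\|F_j\|^2$ starts at $\gamma_0$. By (P1), it can increase only at an unsuccessful iteration, and its new value is then $\lambda\gamma_j<\lambda\nu$.
\end{proof}

Each $j\in\mathcal S$ decreases $f$ by at least $\eta p_j$. Summing these decreases, we obtain from Assumption~\ref{as:cauchy} and Lemma~\ref{lem:inv} that
\begin{equation}\label{eq:sum}
\sum_{j\in\mathcal S}\|g_j\|^2\le C:=\frac{2(\kappa_J^2+\Gamma)}{\eta\theta}f(x_0).
\end{equation}

\begin{theorem}\label{th:wcc}
Under Assumptions \ref{as:cauchy} and \ref{as:glob}, if $\|g_j\|\ge\epsilon>0$ for $j=0,\dots,N$, then
\[
N\le 2C\epsilon^{-2}+2\log_\lambda\frac{\Gamma\kappa_J^2}{\mu_0\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Among the iterations $0,\dots,N-1$, let $a$ be successful and $b$ unsuccessful. By \eqref{eq:sum}, $a\le C\epsilon^{-2}$. By (P2), Lemma~\ref{lem:inv} and $\|F_N\|\ge\epsilon/\kappa_J$,
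\[
\mu_0^2\lambda^{b-a}\le\mu_N\bar\mu_N\le w_N^2\le(\Gamma\kappa_J^2/\epsilon^2)^2 .
\]
It remains to write $N=2a+(b-a)$.
\end{proof}

The stopping test of \cite{BDK} also accepts a small residual, so it is met no later than ours. The bound given there is $\mathcal C\,(1+\log_\lambda[\kappa/(\mu_{\min}\epsilon^2)])\,\epsilon^{-2}$, where $\kappa>0$ is a constant and $\mathcal C\ge2\kappa_J^2f(x_0)/(\eta\theta)$. Theorem~\ref{th:wcc} is of lower order, and so implies that bound for all sufficiently small $\epsilon$. (Some such restriction is needed: that expression vanishes when $\epsilon^2=\lambda\kappa/\mu_{\min}$.)

\begin{theorem}\label{th:glob}
Under Assumptions \ref{as:cauchy} and \ref{as:glob}, one has $g_j\to0$.
\end{theorem}

\begin{proof}
The set $\mathcal S$ is infinite, since otherwise $\gamma_j\to\infty$. Each $g_j$ equals $g_k$ for the first $k\ge j$ in $\mathcal S$, so \eqref{eq:sum} gives the claim.
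\end{proof}

\section{Local Convergence}\label{sec:local}

As in \cite[Section 4]{BDK}, the steps are now exact. Assumption~\ref{as:glob} is not needed.

\begin{assumption}\label{as:soln}
The iterates have an accumulation point $x^*$ in a closed set $X^*$ of stationary points of $f$, on which $\|F\|$ has a constant value $\bar f$.
\end{assumption}

We write $\bar x$ for a point of $X^*$ nearest to $x$, and $d_j:=\dist(x_j,X^*)>0$.

\begin{assumption}\label{as:loc}
On a ball centered at $x^*$, the Jacobian $J$ is $L$-Lipschitz and $\dist(x,X^*)\le M\|F(x)-F(\bar x)\|$.
\end{assumption}

These conditions follow from \cite[Assumptions 4.1--4.3]{BDK}. Closedness serves only to provide $\bar x$, whose existence is presumed there. The map $F$ is assumed there to be $C^2$, with $\|F(y)-F(x)-J(x)(y-x)\|\le L_3\|y-x\|^2$. For every unit vector $v$, the symmetric matrix $\nabla^2(v^\top F)$ then has norm at most $2L_3$, so we may take $L=2L_3$.

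We measure the size of the residual through
\[
\beta:=L\bar f,\qquad \alpha:=M^{-2}-\beta .
\]
\emph{All the lemmas below suppose Assumptions \ref{as:soln} and \ref{as:loc}, and $\alpha>0$.} The last condition is automatic when $\bar f=0$. Proposition~\ref{pr:source} will show that it is weaker than the small residual condition of \cite{BDK}.

The constants in $\mathcal O(\cdot)$ do not depend on $x$, $h$, $j$ or $\mu_j$. Note that $\bar x\to x^*$ as $x\to x^*$. Monotonicity and Assumption~\ref{as:soln} give $\|F_j\|\ge\bar f$ for all $j$.

The analysis rests on the following identity, which is checked by expanding $\nabla f=J^\top F$:
\begin{multline}\label{eq:id}
\nabla f(x+h)-\nabla f(x)-J(x)^\top J(x)h\\
=\big(J(x+h)-J(x)\big)^\top F(x+h)+J(x)^\top r .
\end{multline}
Here $r:=F(x+h)-F(x)-J(x)h$, and $\|r\|\le\frac L2\|h\|^2$ when $x$ and $x+h$ lie in the ball.

\begin{lemma}\label{lem:grad}
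For $x$ near $x^*$ and small $h$, with $d:=\dist(x,X^*)$,
\begin{gather}
\|\nabla f(x+h)-\nabla f(x)-J(x)^\top J(x)h\|\le\big(\beta+\mathcal O(d+\|h\|)\big)\|h\|,\label{eq:lin}\\
\|\nabla f(x)\|\ge\big(\alpha-\mathcal O(d)\big)d.\label{eq:eb}
\end{gather}
\end{lemma}

\begin{proof}
Since $\|F(x+h)\|\le\bar f+\mathcal O(d+\|h\|)$, identity \eqref{eq:id} gives \eqref{eq:lin}. Now take $h=\bar x-x$, so that $\nabla f(x+h)=0$. By \eqref{eq:lin},
\[
d\,\|\nabla f(x)\|\ge-h^\top\nabla f(x)\ge\|J(x)h\|^2-\big(\beta+\mathcal O(d)\big)d^2 .
\]
The error bound gives $\|J(x)h\|\ge d/M-\frac L2d^2$, and \eqref{eq:eb} follows.
\end{proof}

The next estimates require no upper bound on $\mu_j$.

\begin{lemma}\label{lem:step}
There is $c>0$ such that, whenever $x_j$ is near $x^*$,
\begin{gather}
\|s_j\|\le\Big(1+\frac{\beta}{\gamma_j}+\frac{Ld_j}{4\sqrt{\gamma_j}}\Big)d_j=\mathcal O(d_j),\label{eq:step}\\
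p_j\ge c\,d_j\|s_j\|.\label{eq:pred}
\end{gather}
\end{lemma}

\begin{proof}
With $x=x_j$ and $h=\bar x_j-x_j$, identity \eqref{eq:id} reads
\[
B_js_j=J_j^\top J_jh+\big(J(\bar x_j)-J_j\big)^\top F(\bar x_j)+J_j^\top r .
\]
In terms of singular values, one sees that $\|B_j^{-1}J_j^\top J_j\|\le1$, $\|B_j^{-1}\|\le1/\gamma_j$ and $\|B_j^{-1}J_j^\top\|\le1/(2\sqrt{\gamma_j})$. This proves the inequality in \eqref{eq:step}. The bracket is bounded, because $\gamma_j\ge\mu_{\min}\bar f^2$ if $\bar f>0$, while $\beta=0$ and $\gamma_j\ge\mu_{\min}d_j^2/M^2$ if $\bar f=0$.

By \eqref{eq:eb}, $d_j=\mathcal O(\|g_j\|)$. Together with \eqref{eq:step} and $\gamma_j\|s_j\|\le\|g_j\|$, this gives $(\|J_j\|^2+\gamma_j)\|s_j\|=\mathcal O(\|g_j\|)$. Hence
\[
d_j\|s_j\|=\mathcal O\Big(\frac{\|g_j\|^2}{\|J_j\|^2+\gamma_j}\Big)=\mathcal O(p_j).\qedhere
\]
\end{proof}

Put $u_j:=\sqrt{f(x_j)-f(x^*)}$. Near $x^*$ the gradient is Lipschitz and vanishes at $\bar x_j$, so $u_j=\mathcal O(d_j)$. We now show that $x^*$ attracts the whole sequence.

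\begin{lemma}\label{lem:capture}
One has $x_j\to x^*$, and $\|x_j-x^*\|=\mathcal O(u_j)=\mathcal O(d_j)$ for large $j$.
\end{lemma}

\begin{proof}
If $j\in\mathcal S$ and $x_j$ is near $x^*$, then \eqref{eq:pred} gives
\[
\eta c\,d_j\|s_j\|\le u_j^2-u_{j+1}^2\le2u_j(u_j-u_{j+1}).
\]
Since $u_j=\mathcal O(d_j)$, there are $K,\delta>0$ such that
\begin{equation}\label{eq:length}
\|x_{j+1}-x_j\|\le K(u_j-u_{j+1})\quad\text{whenever }\|x_j-x^*\|\le\delta .
\end{equation}
For $j\notin\mathcal S$ this is trivial. Thus $\|x_j-x^*\|+Ku_j$ is nonincreasing once it falls below $\delta$. It tends to zero along a subsequence, so it tends to zero. Summing \eqref{eq:length} from $j$ to infinity gives $\|x_j-x^*\|\le Ku_j$.
\end{proof}

\begin{lemma}\label{lem:accept}
For large $j$, every iteration with $\gamma_j\ge\beta$ is successful. Moreover, $\{\mu_j\}$ is bounded.
\end{lemma}

\begin{proof}
Applying \eqref{eq:lin} with $h=ts_j$, and then \eqref{eq:step}, we get
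\begin{align*}
(1-\rho_j)p_j&=f(x_j+s_j)-m_j(s_j)\\
&=\int_0^1s_j^\top\big(\nabla f(x_j+ts_j)-g_j-tJ_j^\top J_js_j\big)\,dt-\tfrac12\gamma_j\|s_j\|^2\\
&\le\tfrac12\big(\beta-\gamma_j+\mathcal O(d_j)\big)\|s_j\|^2 .
\end{align*}
If $\gamma_j\ge\beta$, then \eqref{eq:pred} yields $1-\rho_j\le\mathcal O(\|s_j\|)$, which tends to zero. So a late unsuccessful iteration requires $\mu_j\bar f^2\le\gamma_j<L\bar f$. This is impossible if $\bar f=0$, and forces $\mu_j<L/\bar f$ otherwise. By (P1), $\{w_j\}$ is bounded.
\end{proof}

\begin{theorem}\label{th:local}
Let Assumptions \ref{as:soln} and \ref{as:loc} hold, and let $LM^2\bar f<1$. Then $x_j\to x^*$ and $\mu^*:=\limsup_j\mu_j<\infty$. The rates are as follows.
\begin{itemize}
\item[(i)] If $\bar f=0$, all late iterations are successful, and
\[
d_{j+1}=\mathcal O(d_j^2),\qquad\|x_{j+1}-x^*\|=\mathcal O(\|x_j-x^*\|^2).
\]
\item[(ii)] If $\bar f>0$, then $\|x_j-x^*\|=\mathcal O(q^j)$ for some $q\in\,]0,1[$.
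\item[(iii)] If $\bar f>0$ and $\beta\le\mu_{\min}\bar f^2$, all late iterations are successful, and
\[
\limsup_{j\to\infty}\frac{d_{j+1}}{d_j}\le\frac{4\mu^*\bar f^2}{\alpha}.
\]
\end{itemize}
The constants here may depend on $\sup_j\mu_j$.
\end{theorem}

\begin{proof}
The first two claims are Lemmas \ref{lem:capture} and \ref{lem:accept}. Since $g_j+J_j^\top J_js_j=-\gamma_js_j$, estimate \eqref{eq:eb} at $x_{j+1}$ and estimate \eqref{eq:lin} with $h=s_j$ give, for large $j\in\mathcal S$,
\begin{equation}\label{eq:rate}
\big(\alpha-o(1)\big)d_{j+1}\le\|g_{j+1}\|\le\big(\beta+\gamma_j+\mathcal O(d_j)\big)\|s_j\|.
\end{equation}
In cases (i) and (iii) one always has $\gamma_j\ge\beta$, so all large $j$ lie in $\mathcal S$ by Lemma~\ref{lem:accept}.

(i) Here $\beta=0$ and $\gamma_j=\mathcal O(d_j^2)$, so \eqref{eq:rate} and \eqref{eq:step} give $d_{j+1}=\mathcal O(d_j^2)$. The second estimate follows from Lemma~\ref{lem:capture} and $d_j\le\|x_j-x^*\|$.

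(ii) As $\{\gamma_j\}$ is bounded, $u_j^2=\mathcal O(d_j^2)=\mathcal O(\|g_j\|^2)=\mathcal O(p_j)$. So each late successful iteration multiplies $u_j$ by at most a fixed factor less than one. At most $\log_\lambda(\sup_j\mu_j/\mu_{\min})$ consecutive iterations are unsuccessful. Hence $u_j$ decays geometrically, and Lemma~\ref{lem:capture} applies.

(iii) Here $\beta+\gamma_j\le2\gamma_j\le2\mu^*\bar f^2+o(1)$, and \eqref{eq:step} gives $\|s_j\|\le(2+o(1))d_j$. Insert both bounds in \eqref{eq:rate}.
\end{proof}

Part (i) contains the zero residual statement of \cite[Theorem 4.1]{BDK}. It remains to check that part (iii) contains the small residual statement. That statement involves an upper bound $\hat\mu$ for the $\mu_j$, a constant $L_1$ with $\|\nabla f(x)\|^2\le L_1\dist(x,X^*)^2$ near $x^*$, and
\[
C_1=2\hat\mu\bar f+L_3,\qquad C_2=\frac{\sqrt{L_1}}{\mu_{\min}\bar f^2},\qquad\hat C_3^2=2M^2(C_1+L_3C_2^2).
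\]
Its hypothesis and its linear rate, given in \cite[Lemma 4.5]{BDK}, are
\begin{equation}\label{eq:src}
\sqrt m\,L_1M^2\bar f<1,\qquad C_4:=\Big(\frac{C_3^2\delta^2+\hat C_3^2\bar f}{1-\sqrt m\,L_1M^2\bar f}\Big)^{1/2}<1 .
\end{equation}
The value of the nonnegative term $C_3^2\delta^2$ plays no role below.

\begin{proposition}\label{pr:source}
Let Assumptions \ref{as:soln} and \ref{as:loc} hold with $L=2L_3$ and $\bar f>0$. If \eqref{eq:src} holds, then $d_{j+1}\le C_4d_j$ for all large $j$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:src} gives $\hat C_3^2\bar f\le C_4^2<1$. The inequality $\hat C_3^2\bar f<1$ is the same as
\[
4\hat\mu\bar f^2+\beta C_2^2<\alpha .
\]
In particular $\alpha>0$, so $x_j\to x^*$, and \eqref{eq:eb} shows that $\sqrt{L_1}\ge\alpha$. Since $\mu_{\min}\bar f^2\le\hat\mu\bar f^2<\alpha$, we obtain
\[
\beta<\frac{\alpha}{C_2^2}\le\frac{(\mu_{\min}\bar f^2)^2}{\alpha}<\mu_{\min}\bar f^2 .
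\]
Thus Theorem~\ref{th:local}(iii) applies, and its bound is at most
\[
\frac{4\hat\mu\bar f^2}{\alpha}\le\frac{4\hat\mu\bar f^2+\beta}{\alpha+\beta}\le\hat C_3^2\bar f\le C_4^2<C_4.\qedhere
\]
\end{proof}

The threshold $LM^2\bar f<1$ in Theorem~\ref{th:local} cannot be raised.

\begin{example}
Let $F(x)=(x,\,1-x^2/2)^\top$ for $x\in\real$, so that $f(x)=\frac12+\frac18x^4$. Then $X^*=\{0\}$ and $L=M=\bar f=1$. The exact step is $s_j=-x_j^3/\big(2(1+x_j^2+\gamma_j)\big)$, so no iterate vanishes if $x_0\ne0$. Theorem~\ref{th:glob} gives $x_j\to0$, and then $x_{j+1}/x_j\to1$. The convergence is sublinear.
\end{example}

\section{Conclusions}\label{sec:conc}

The global and local guarantees of \cite{BDK} follow from the invariant of Lemma~\ref{lem:inv} and the identity \eqref{eq:id}, for every admissible choice of $\mu_{j+1}$. The same arguments give an $\mathcal O(\epsilon^{-2})$ bound for any size of residual, and R-linear convergence up to the sharp threshold $LM^2\bar f<1$. As in \cite{BDK}, the local analysis concerns exact steps; extending it to truncated steps is a natural next question.

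\end{document}
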